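\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Ball}{\mathcal{B}}

\title{Variable Metric Stochastic Approximation and Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a convergence theory for stochastic gradient descent on non-convex
objectives when the scaling matrices may depend on the past in any way, subject
only to eigenvalue bounds. Among the gains $t^{-\alpha}(\log t)^{-\beta}$,
convergence to a second-order stationary point is guaranteed for all such
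matrices and all analytic objectives exactly when $\alpha=2/3$ and $\beta>2/3$.
If $\alpha>2/3$ the iterates can converge to a strict saddle point, even when the
noise is Gaussian and the matrices tend to a multiple of the identity. We also
find the critical exponent for avoiding saddles of $C^k$ objectives in $n$
dimensions, and the critical constant for gains $\tau/t$ at a nondegenerate
saddle. The positive results apply to damped online LBFGS.
\end{abstract}

\section{Introduction}

We first recall stochastic gradient descent with a variable metric, and then
explain what its theory leaves open when the objective is not convex.

\subsection{Stochastic Gradient Descent with Variable Metrics}

To minimize an objective $C:\RR^n\to\RR$ from a stream of data, one forms an
unbiased estimate $Y_t$ of $\nabla C(w_t)$ and sets
\begin{equation}\label{eq:update}
w_{t+1}=w_t-a_tB_tY_t .
\end{equation}
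Here $a_t>0$ is a scalar gain, and the positive definite scaling matrix $B_t$
represents the metric in use at time $t$. \citet{BotLec05} analyzed this update
for matrices that converge. Online quasi-Newton methods \citep{SchYuGue07} come
with no such property. This led \citet{Sun09} to require only that $B_t$ is known
before $Y_t$ is drawn and that its eigenvalues lie in a fixed interval $[m,M]$.
They obtain almost sure convergence whenever $\sum a_t=\infty$ and
$\sum a_t^2<\infty$. They also obtain the rate $O(1/t)$ for $a_t=\tau/t$ provided
that
\begin{equation}\label{eq:oldcond}
\tau>D/m,\qquad\text{where}\quad C(w)-\min C\le D\|\nabla C(w)\|^2 .
\end{equation}
Their assumptions exclude every stationary point other than the minimum.

\subsection{Saddle Points}

A stationary point is a \emph{strict saddle} if the Hessian there has a negative
eigenvalue. Otherwise it is \emph{second-order stationary}. With a fixed metric
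and sufficiently rich noise, strict saddles are harmless: the iterates almost
surely do not converge to them, for any of the usual gains $t^{-\alpha}$,
$1/2<\alpha\le1$ \citep{Pem90,BraDuf96,Mer20}. The proofs use an invariant
manifold of the differential equation that the algorithm follows. If all we know
about $B_t$ is an eigenvalue bound, there is no such equation and no such
manifold. We ask whether the conclusion survives.

\subsection{Outline and Summary}

The answer depends on the gains. Let $a_t\sim\tau t^{-\alpha}(\log t)^{-\beta}$,
and let the noise be sub-Gaussian with nondegenerate covariance. We prove the
following.
\begin{enumerate}
\item For analytic objectives, $\alpha\le2/3$ ensures that every limit point is
second-order stationary, and $\sum a_t^{3/2}<\infty$ ensures that bounded runs
converge. Both conditions are necessary for these guarantees. Hence both
guarantees hold if and only if
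\[
\alpha=2/3\quad\text{and}\quad\beta>2/3
\]
(Theorem~\ref{thm:main}). The gains $t^{-2/3}/\log t$ work for every variable
metric, and no pure power of $t$ does.
\item For $C^k$ objectives on $\RR^n$, with $k\ge3$ and $n\ge2$, convergence to a
strict saddle is impossible if $\alpha$ is below
\begin{equation}\label{eq:alphastar}
\alpha^*(k,n)=\frac{2(k-1)}{3k+n-5}
\end{equation}
and possible if $\alpha$ is above it. In particular, if $n>k$ it is possible for
every $\alpha>1/2$.
\item For $a_t\sim\tau/t$, consider a nondegenerate saddle whose smallest positive
Hessian eigenvalue is $\lambda_+$. It is avoided if $2\tau m\lambda_+>1$, and it
can attract the iterates if $2\tau m\lambda_+<1$. This is the threshold
\eqref{eq:oldcond}, with $D$ computed at the saddle.
\end{enumerate}
In every example of convergence to a saddle, $B_t$ tends to a multiple of the
identity. Assuming that the metrics converge therefore does not remove the
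difficulty.

Section~\ref{sec:examples} presents two objectives that explain the exponent
$2/3$. Section~\ref{sec:theory} reviews earlier work and proves the positive
results, and Section~\ref{sec:sharp} shows that they are sharp.
Section~\ref{sec:qn} treats specific algorithms, and Section~\ref{sec:conclusion}
concludes.

\section{Examples}\label{sec:examples}

The two objectives below are used in Section~\ref{sec:sharp}, where the informal
remarks of this section are made precise. We write $S_t=\sum_{s<t}a_s$. Near a
stationary point, the noise makes the gradient fluctuate on the scale
$\sqrt{a_t}$, which we call the \emph{noise level}.

\subsection{A Flat Saddle}

For an integer $q\ge2$, the origin is a strict saddle of
\begin{equation}\label{eq:flat}
C(u,v)=\cos u+\sin^{2q}v .
\end{equation}
Along the line $u=0$ the gradient flow approaches the origin. At time $S$, the
coordinate $v$ is of order $S^{-1/(2q-2)}$ and the gradient is of order
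$S^{-(2q-1)/(2q-2)}$. An off-diagonal entry of $B_t$ diverts part of this gradient
into the $u$ direction, where it can oppose the noise. This can continue for as
long as the gradient stays well above the noise level. For large $q$ we are
comparing $1/S_t\approx t^{\alpha-1}$ with $t^{-\alpha/2}$, and the former is
larger when $\alpha>2/3$.

\subsection{A Valley}

The objective
\begin{equation}\label{eq:valley}
C(u,v)=1-\cos u
\end{equation}
has lines of minima. The noise keeps $|\sin u_t|$ near the noise level. An
off-diagonal entry that follows the sign of $\sin u_t$ converts these fluctuations
into a steady drift along the valley, of order $a_t^{3/2}$ per step. Convergence
therefore requires $\sum a_t^{3/2}<\infty$.

\section{Stochastic Approximation Theory}\label{sec:theory}

\citet{Pem90} and \citet{BraDuf96} proved that stochastic approximation avoids
linearly unstable points, and \citet{Mer20} treated manifolds of strict saddles.
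Recent work relaxes the assumptions on noise and smoothness \citep{Qiu26} and
gives a non-autonomous center-stable set theorem for deterministic iterations
\citep{MusBou26}. Saddle avoidance is also known for several adaptive methods.
In those results the scaling matrix either estimates a regular function of the
iterate \citep{Sta19} or follows a specific recursion under which it settles down
\citep{Bar21,GadGav22,Ant22}. We know of no earlier result that uses eigenvalue
bounds alone. Convergence to a single point on analytic objectives was proved for
a fixed metric by \citet{Tad15} and \citet{DerKas21}, the latter for all
$\alpha>2/3$. Our Theorem~\ref{thm:conv} adapts their approach to variable metrics
and to the borderline $\alpha=2/3$.

\subsection{Conditions and Classical Results}

Let $(\mathcal F_t)$ be a filtration, with conditional expectation $\EE_t$ and
conditional probability $\PP_t$. The starting point $w_1$ is fixed. We write
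$p_t=\nabla C(w_t)$ and $Y_t=p_t+\xi_t$, where $\xi_t$ is
$\mathcal F_{t+1}$-measurable. The following conditions are assumed throughout
Section~\ref{sec:theory}.
\begin{description}
\setlength{\itemsep}{0pt}
\item[C.1] $C$ is three times continuously differentiable and bounded below, and
$\|\nabla^2C\|\le L$.
\item[C.2] $\EE_t\xi_t=0$ and $\EE_t\exp(\|\xi_t\|^2/\bar\sigma^2)\le2$ for a
constant $\bar\sigma$.
\item[C.3] $\EE_t\xi_t\xi_t^T\succeq\sigma^2I$ for a constant $\sigma>0$.
\item[C.4] $B_t$ is symmetric and $\mathcal F_t$-measurable, and
$mI\preceq B_t\preceq MI$, where $0<m<M<\infty$.
\item[C.5] The gains are deterministic and nonincreasing, and
$a_t\sim\tau t^{-\alpha}(\log t)^{-\beta}$ with $\tau>0$. Either $1/2<\alpha<1$
and $\beta\in\RR$, or $\alpha=1$ and $\beta=0$.
\end{description}
The letters $K$ and $c$ denote positive deterministic constants that may change
from line to line. In almost sure statements, the meaning of ``large $t$'' may
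depend on the run. The open ball is written $\Ball(w,r)$. By C.5 we have
$a_{2t}\ge a_t/3$ for large $t$. Condition C.2 gives the standard bounds
\begin{equation}\label{eq:mgf}
\EE_te^{y^T\xi_t}\le e^{K\|y\|^2}\quad(y\in\RR^n),\qquad
\EE_te^{x\|\xi_t\|^2}\le e^{Kx}\quad(0\le x\le\bar\sigma^{-2}).
\end{equation}

The first-order theory is well known.

\begin{lemma}[\citealp{RobSie71,BerTsi00}]\label{lem:basic}
Almost surely, $C(w_t)$ converges, the series $\sum a_t\|p_t\|^2$ and
$\sum a_tB_t\xi_t$ converge, and $p_t\to0$.
\end{lemma}
\begin{proof}
Taylor expansion gives
\begin{equation}\label{eq:taylor}
C(w_{t+1})-C(w_t)\le-a_tp_t^TB_tY_t+\tfrac12LM^2a_t^2\|Y_t\|^2 .
\end{equation}
Hence $\EE_tC(w_{t+1})\le C(w_t)-\frac m2a_t\|p_t\|^2+Ka_t^2$ for large $t$, and
the first two claims follow by supermartingale convergence. The partial sums of
$\sum a_tB_t\xi_t$ form an $L^2$-bounded martingale. Since $\sum a_t=\infty$, we
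have $\liminf\|p_t\|=0$. For $\|p_t\|$ to rise from $\delta$ to $2\delta$, the
iterate must move by $\delta/L$. During a late rise it moves by at most
$(M/\delta)\sum_{s\ge t}a_s\|p_s\|^2+o(1)=o(1)$. So $p_t\to0$.
\end{proof}

We will use two facts about objectives.

\begin{theorem}[\citealp{Loj65}]\label{thm:loj}
If $C$ is real analytic near a stationary point $\bar w$, then there are
$\theta\in(1/2,1)$ and $K$ such that, near $\bar w$,
\begin{equation}\label{eq:loj}
|C(w)-C(\bar w)|^\theta\le K\|\nabla C(w)\| .
\end{equation}
\end{theorem}

\begin{theorem}[\citealp{Yom83}]\label{thm:yomdin}
Let $h$ be a real function of class $C^k$, $k\ge2$, on a neighborhood of a closed
ball in $\RR^d$. There is a $K$ such that, for all $\gamma>0$ and
$0<\varepsilon\le1$, the values of $h$ at the points of the ball where
$\|\nabla h\|\le\gamma$ can be covered by at most
$K(\varepsilon^{-d/k}+\gamma\varepsilon^{-1-(d-1)/k})$ intervals of length
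$\varepsilon$.
\end{theorem}

\subsection{Descent Along Sample Paths}

The next lemma will be applied both to the objective and to a quadratic form in
the gradient.

\begin{lemma}\label{lem:descent}
For every $K_0$ there are $K_1,c>0$ such that the following holds for large $t$.
Let $N\ge t$ be a stopping time, possibly infinite. Let $U_s\in\RR$ and
$v_s\in\RR^n$ be adapted, and suppose that for $t\le s<N$
\[
U_{s+1}-U_s\le-a_sv_s^TB_sY_s+K_0a_s^2\|Y_s\|^2,\qquad
v_s^TB_sp_s\ge m\|p_s\|^2,\qquad\|v_s\|\le3\|p_s\| .
\]
Then for every $b>0$, with $\PP_t$-probability at least $1-e^{-cb}$,
\[
U_s-U_t\le ba_t-\frac m2\sum_{j=t}^{s-1}a_j\big(\|p_j\|^2-K_1a_j\big)
\qquad\text{for all finite }s\in[t,N].
\]
\end{lemma}
\begin{proof}
Let $\kappa=c/a_t$, so that $\kappa a_s\le c$ for $s\ge t$. We use
$\|Y_s\|^2\le2\|p_s\|^2+2\|\xi_s\|^2$, the Cauchy--Schwarz inequality and
\eqref{eq:mgf}. For large $t$ and $t\le s<N$ they give
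\[
\log\EE_se^{\kappa(U_{s+1}-U_s)}
\le-\kappa a_s\|p_s\|^2(m-2K_0a_s-Kc)+K\kappa a_s^2 ,
\]
with $K$ independent of $c$. For small $c$ and large $t$ the bracket is at least
$m/2$. With $K_1=2K/m$, the process
\[
\exp\Big(\kappa(U_s-U_t)+\frac{\kappa m}2\sum_{j=t}^{s-1}a_j(\|p_j\|^2-K_1a_j)\Big),
\]
stopped at $N$, is therefore a supermartingale starting at $1$. It exceeds
$e^{cb}$ with probability at most $e^{-cb}$.
\end{proof}

By \eqref{eq:taylor} we may take $U_s=C(w_s)$, $v_s=p_s$ and $N=\infty$. With
$b=(2/c)\log t$, the Borel--Cantelli lemma shows that almost surely, for large $t$
and all $s\ge t$,
\begin{equation}\label{eq:path}
C(w_s)-C(w_t)\le Ka_t\log t-\frac m2\sum_{j=t}^{s-1}a_j\big(\|p_j\|^2-K_1a_j\big).
\end{equation}
This limits how long the objective can remain in a narrow range of values while
the gradient is above the noise level.

\begin{corollary}\label{cor:occ}
There are constants $R_0\ge1$ and $K$ such that the following holds almost surely
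for large $t$. Let $\mathcal I\subseteq[t,2t)$ be an interval of indices on which
$\|p_s\|^2\ge R_0a_t$. Let $\mathcal I'$ be any subset of $\mathcal I$ on which
the values $C(w_s)$ lie in an interval of length $y$. Then
\[
\sum_{s\in\mathcal I'}a_s\|p_s\|^2\le K(y+a_t\log t).
\]
\end{corollary}
\begin{proof}
Take $R_0\ge2K_1$ and apply \eqref{eq:path} between the first and the last index
of $\mathcal I'$. The term belonging to the last index is at most $a_t$, because
$p_s\to0$.
\end{proof}

\subsection{Escape from the Noise Level}

We now prove the result on which all our avoidance theorems rest. It holds for all
gains in C.5, and says that a run can approach a strict saddle only if its
gradient stays far above the noise level. In place of an invariant manifold we use
a cone of \emph{gradients} that no admissible metric can steer out of. The cone is
defined by an instability function in the sense of Chetaev. The way into the cone
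is provided by a barrier argument of the kind used for uniformly elliptic
diffusions.

\begin{theorem}\label{thm:escape}
Every strict saddle $\bar w$ has a neighborhood $\UU$ such that, almost surely,
for every $R$ there are only finitely many $t$ with
\begin{equation}\label{eq:event}
w_t\in\UU\quad\text{and}\quad\|p_t\|^2\le Ra_t .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the cone.} Let $H=\nabla^2C(\bar w)$. Let $-\lambda$ be its negative
eigenvalue closest to zero, with unit eigenvector $e$. Put
\[
\varepsilon=\lambda\Big(\frac m{8M}\Big)^2,\qquad J=(H+\varepsilon I)^{-1},\qquad
Q(p)=-p^TJp .
\]
We have $Q(He)=\lambda^2/(\lambda-\varepsilon)>\lambda$. Choose
$\delta\in(0,\varepsilon]$ such that $Q(y)\ge\lambda$ whenever
$\|y-He\|\le2\delta$. Choose $r$ such that $\|\nabla^2C-H\|\le\delta$ on
$\Ball(\bar w,3r)$, and let $\UU=\Ball(\bar w,r)$.

In an eigenbasis of $H$, with eigenvalues $\lambda_i$ and coordinates $p^{(i)}$,
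\[
Q(p)=\sum_{\lambda_i<0}\frac{(p^{(i)})^2}{|\lambda_i+\varepsilon|}
-\sum_{\lambda_i\ge0}\frac{(p^{(i)})^2}{\lambda_i+\varepsilon}.
\]
The first sum is at most $2\|p\|^2/\lambda$, so
\begin{equation}\label{eq:Qbound}
\|p\|^2\ge\lambda Q(p)/2 .
\end{equation}
If $Q(p)\ge0$, the second sum is also at most $2\|p\|^2/\lambda$. Since
$|\lambda_i+\varepsilon|\ge\varepsilon$ for all $i$, we then have
$\|Jp\|^2\le4\|p\|^2/(\lambda\varepsilon)$. Consequently, if $Q(p)\ge0$ and
$\|A-H\|\le\delta$,
\begin{equation}\label{eq:cone}
\|AJp-p\|=\|(A-H-\varepsilon I)Jp\|\le2\varepsilon\|Jp\|\le\frac m{2M}\|p\| .
\end{equation}

Suppose that $w_s\in\Ball(\bar w,3r)$ and $Q(p_s)\ge0$, and let
$A_s=\nabla^2C(w_s)$. By C.1,
\[
\|p_{s+1}-p_s-A_s(w_{s+1}-w_s)\|\le K\|w_{s+1}-w_s\|^2 .
\]
Here the third derivatives cover steps of length at most one, and the Hessian bound
covers longer steps. Expanding $U_s=-Q(p_s)$ we obtain
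\[
U_{s+1}-U_s\le-a_sv_s^TB_sY_s+K_0a_s^2\|Y_s\|^2,\qquad v_s=2A_sJp_s .
\]
By \eqref{eq:cone}, $v_s^TB_sp_s\ge m\|p_s\|^2$ and $\|v_s\|\le3\|p_s\|$. Thus
$-Q(p_s)$ meets the hypotheses of Lemma~\ref{lem:descent} at all such times $s$.

\emph{Step 2: entering the cone.} Fix $R$ and a large constant $\Lambda$, and
suppose that \eqref{eq:event} holds at a large time $t$. In this step constants
may depend on $R$ and $\Lambda$. Let $t'$ be the first index with
$S_{t'}-S_t\ge\tau/2$. By C.5, $t'\le2t$. For $t\le s\le t'$ define
\[
z_s=\frac{w_s-w_t}{\sqrt{a_t}}-\frac{S_s-S_t}{S_{t'}-S_t}\,\Lambda e .
\]
If $\|z_s\|<1$, then $\|p_s\|\le K\sqrt{a_t}$. In that case, by C.2--C.4, the
increment $z_{s+1}-z_s$ has conditional mean of norm at most $Ka_s$, conditional
covariance between $ca_sI$ and $Ka_sI$, and third absolute moment at most
$Ka_s^{3/2}$.

Let $\varrho(z)=\max(1-\|z\|^2,0)$ and $\psi=\varrho^3$. Then
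$\nabla\psi=-6\varrho^2z$, and the Hessian
$\nabla^2\psi=24\varrho zz^T-6\varrho^2I$ is Lipschitz. For $\|z_s\|<1$ and
$\varrho=\varrho(z_s)$, Taylor expansion gives
\[
\EE_s\psi(z_{s+1})-\psi(z_s)
\ge a_s\big(c\varrho(1-\varrho)-K\varrho^2\big)-Ka_s^{3/2}
\ge-K'a_s\psi(z_s)-Ka_s^{3/2},
\]
where $K'=(c+K)^2/(4c)$. We iterate this from $\psi(z_t)=1$, replacing $\psi(z_s)$
by zero once $z_s$ has left the unit ball. For large $t$ we get
\[
\PP_t(\|z_{t'}\|<1)\ge\prod_{s=t}^{t'-1}(1-K'a_s)-K\sqrt{a_t}\ge c_1>0 .
\]
On this event $w_{t'}-w_t=\sqrt{a_t}(\Lambda e+z_{t'})$, so
$w_{t'}\in\Ball(\bar w,2r)$ and
\[
\Big\|\frac{p_{t'}}{\Lambda\sqrt{a_t}}-He\Big\|
\le\delta+\frac{\sqrt R+L}\Lambda\le2\delta
\]
for large $\Lambda$. Hence $Q(p_{t'})\ge\lambda\Lambda^2a_t$.

\emph{Step 3: staying in the cone.} On the event just described, let $N$ be the
first $s\ge t'$ with $w_s\notin\Ball(\bar w,3r)$ or
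$Q(p_s)<\lambda\Lambda^2a_t/2$. For $t'\le s<N$, \eqref{eq:Qbound} gives
$\|p_s\|^2\ge\lambda^2\Lambda^2a_t/4$. Since $p_s\to0$, $N$ is almost surely
finite. The constant $K_0$ of Step 1 does not depend on $\Lambda$, so for large
$\Lambda$ we also have $\|p_s\|^2\ge2K_1a_s$ at these times.

Put $E_s=\sum_{j=t'}^{s-1}a_j\|p_j\|^2$, and apply Lemma~\ref{lem:descent} at time
$t'$ with $b=\lambda\Lambda^2/2$. For large $\Lambda$, with $\PP_{t'}$-probability
at least $1/2$,
\[
Q(p_s)\ge\frac{\lambda\Lambda^2a_t}2+\frac m4E_s\qquad(t'\le s\le N).
\]
In this case $w_N\notin\Ball(\bar w,3r)$, so $\|w_N-w_{t'}\|\ge r$. Moreover,
\eqref{eq:Qbound} yields $E_{s+1}\le K_2\|p_s\|^2$ for $t'\le s<N$, where
$K_2=a_1+8/(\lambda m)$. Therefore
\[
\sum_{s=t'}^{N-1}a_s\|p_s\|
\le\sqrt{K_2}\sum_{s=t'}^{N-1}\frac{E_{s+1}-E_s}{\sqrt{E_{s+1}}}
\le2\sqrt{K_2E_N}.
\]
It follows that $W_t\ge r$, where
\[
W_t=2M\Big(K_2\sum_{s\ge t}a_s\|p_s\|^2\Big)^{1/2}
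+\sup_{t\le i\le j}\Big\|\sum_{s=i}^ja_sB_s\xi_s\Big\| .
\]

\emph{Step 4: conclusion.} We have shown that $\PP_t(W_t\ge r)\ge c_1/2$ whenever
\eqref{eq:event} holds and $t$ is large. The sequence $W_t$ is nonincreasing. So
if \eqref{eq:event} holds infinitely often, then
$\limsup_t\PP_t(W_{t_0}\ge r)>0$ for every $t_0$. By L\'evy's zero--one law this
implies, outside a null set, that $W_{t_0}\ge r$ for every $t_0$. But $W_t\to0$
almost surely by Lemma~\ref{lem:basic}. It remains to let $R$ run through the
integers.
\end{proof}

\subsection{Convergence for Analytic Objectives}

To exclude a saddle, it is now enough to show that a run near it must come down to
the noise level.

\begin{theorem}\label{thm:avoid}
Let $\bar w$ be a strict saddle at which \eqref{eq:loj} holds with
$\theta\in(1/2,1)$, and suppose that
\begin{equation}\label{eq:gaincond}
\liminf_{t\to\infty}\,t\,a_t^{2-1/(2\theta)}>0 .
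\end{equation}
Then some neighborhood of $\bar w$ almost surely contains no limit point of
$(w_t)$. In particular, if $C$ is analytic and $\alpha\le2/3$, then almost surely
every limit point is second-order stationary.
\end{theorem}
\begin{proof}
Let $\UU=\Ball(\bar w,r)$ be so small that both \eqref{eq:loj} and
Theorem~\ref{thm:escape} apply. Consider a run that has a limit point in
$\Ball(\bar w,r/2)$ and satisfies the almost sure statements above. The limit
point is stationary, so by \eqref{eq:loj} its value is $C(\bar w)$. Hence
$F_s=C(w_s)-C(\bar w)\to0$.

Fix $R\ge R_0$. The constants below do not depend on $R$. Take a large $t$ with
$w_t\in\Ball(\bar w,r/2)$, and let $N$ be the smaller of $2t$ and the next exit
time from $\UU$. By Theorem~\ref{thm:escape}, $\|p_s\|^2\ge Ra_t$ on
$\mathcal I=[t,N)$. Let $y_l=2^la_t\log t$, and split $\mathcal I$ into the sets
\[
\mathcal I_0=\{s\in\mathcal I:|F_s|\le y_0\},\qquad
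\mathcal I_l=\{s\in\mathcal I:y_{l-1}<|F_s|\le y_l\}\quad(l\ge1).
\]
Corollary~\ref{cor:occ} gives $\sum_{\mathcal I_l}a_s\|p_s\|^2\le Ky_l$ for all
$l\ge0$. For $l\ge1$, \eqref{eq:loj} gives $\|p_s\|\ge cy_l^\theta$ on
$\mathcal I_l$. Summing over the nonempty sets,
\[
\sum_{s\in\mathcal I}a_s\|p_s\|
\le K\sqrt{a_t}\log t+K\sup_{s\ge t}|F_s|^{1-\theta}.
\]
The right side tends to zero, as do the tails of $\sum a_sB_s\xi_s$. So
$w_N\in\UU$ for large $t$, which means that $N=2t$. The same bounds now give
\[
\frac{ta_t}3\le\sum_{s\in\mathcal I}a_s
\le K\log t+K\sum_{l\ge1}\min\Big(\frac{y_l}{Ra_t},\,y_l^{1-2\theta}\Big)
\le K\log t+K(Ra_t)^{1/(2\theta)-1}.
\]
For the last inequality we split the sum at $y_l=(Ra_t)^{1/(2\theta)}$ into two
geometric series. Thus $ta_t^{2-1/(2\theta)}\le o(1)+KR^{1/(2\theta)-1}$ for
infinitely many $t$. For large $R$ this contradicts \eqref{eq:gaincond}.

If $\alpha\le2/3$, then \eqref{eq:gaincond} holds for every $\theta<1$ and every
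$\beta$. For analytic $C$, Theorem~\ref{thm:loj} therefore provides such a
neighborhood for each strict saddle, and countably many of them cover all strict
saddles.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that $\sum a_t^{3/2}<\infty$. Almost surely, if $(w_t)$ has a limit point
$\bar w$ at which \eqref{eq:loj} holds for some $\theta<1$, then $w_t\to\bar w$.
\end{theorem}
\begin{proof}
Put
\[
F_t=C(w_t)-C(\bar w),\qquad G_t=\sum_{s\ge t}a_s\|p_s\|^2,\qquad
\varepsilon_t=a_t\log t+\sum_{s\ge t}a_s^2 .
\]
All three tend to zero. Letting $s\to\infty$ in \eqref{eq:path} gives
$G_t\le K\max(|F_t|,\varepsilon_t)$ for large $t$.

For $\eta>0$ let $\omega(x)=x(\log(1/x))^{1+\eta}$, with $\omega(0)=0$. Near zero
this function is increasing and $1/\omega$ is integrable. Our assumption means
that $\alpha>2/3$, or that $\alpha=2/3$ and $\beta>2/3$. In the first case
$a_t\omega(\varepsilon_t)=t^{1-3\alpha+o(1)}$. In the second case
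$a_t\omega(\varepsilon_t)=O(t^{-1}(\log t)^{1+\eta-3\beta})$. In both cases we can
choose $\eta$ such that $\sum a_t\omega(\varepsilon_t)<\infty$.

Let $\UU$ be a ball around $\bar w$ on which \eqref{eq:loj} holds. For large $t$
with $w_t\in\UU$ we have $\omega(|F_t|)\le|F_t|^\theta\le K\|p_t\|$. At such a
time, either $\|p_t\|\le\omega(\varepsilon_t)$, or else
$\omega(G_t)\le K\|p_t\|$ and
\[
a_t\|p_t\|\le K\,\frac{G_t-G_{t+1}}{\omega(G_t)}
\le K\int_{G_{t+1}}^{G_t}\frac{dx}{\omega(x)} .
\]
Hence $\sum_{t:\,w_t\in\UU}a_t\|p_t\|<\infty$. Since $\sum a_tB_t\xi_t$ converges,
a run that is close to $\bar w$ at a late enough time never leaves $\UU$ again. It
is then a Cauchy sequence.
\end{proof}

\subsection{Objectives of Finite Smoothness}

Smooth functions need not satisfy \eqref{eq:loj}. We use instead that a small
gradient occurs only on a small set of function values.

\begin{theorem}\label{thm:smooth}
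Let $C$ be of class $C^k$ with $k\ge3$, let $n\ge2$, and let
$\alpha<\alpha^*(k,n)$. Then almost surely, if $(w_t)$ is bounded, it has a
second-order stationary limit point. In particular, $w_t$ almost surely does not
converge to a strict saddle. For $C^\infty$ objectives this holds for all
$\alpha<2/3$.
\end{theorem}
\begin{proof}
Let $d=n-1$. Near a strict saddle choose orthonormal coordinates
$(u,v)\in\RR\times\RR^d$ with $\partial_u^2C\le-c$. The equation $\partial_uC=0$
defines a $C^{k-1}$ function $u(v)$. The function $h(v)=C(u(v),v)$ is of class
$C^k$, because $\nabla h(v)=\nabla_vC(u(v),v)$. If
$\|\nabla C(u,v)\|\le\gamma\le1$, then
\[
|u-u(v)|\le K\gamma,\qquad\|\nabla h(v)\|\le K\gamma,\qquad
|C(u,v)-h(v)|\le K\gamma^2 .
\]
We apply Theorem~\ref{thm:yomdin} with $\varepsilon=\gamma^{k/(k-1)}\ge\gamma^2$.
It shows that, in a neighborhood of the saddle, the values of $C$ at points with
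$\|\nabla C\|\le\gamma$ are covered by $K\gamma^{-d/(k-1)}$ intervals of length
$\gamma^{k/(k-1)}$. Shrink this neighborhood so that Theorem~\ref{thm:escape}
applies too, and cover the strict saddles by countably many such open sets.

Suppose that a run is bounded and that all its limit points are strict saddles.
Then it eventually stays in a finite union of these sets. Outside a null set we
thus have $R_0a_t\le\|p_s\|^2\le1$ for large $t$ and all $s\in[t,2t)$. By the
pigeonhole principle there is a $\gamma\in[\sqrt{a_t},1]$ such that
$\gamma/2<\|p_s\|\le\gamma$ for at least $ct/\log t$ of these indices. Applying
Corollary~\ref{cor:occ} to each covering interval gives
\[
\frac{c\,ta_t\gamma^2}{\log t}
\le K\gamma^{-d/(k-1)}\big(\gamma^{k/(k-1)}+a_t\log t\big)
\le K\gamma^{(k-d)/(k-1)}\log t .
\]
Hence $ta_t\gamma^{(k+d-2)/(k-1)}\le K\log^2t$. Since $\gamma\ge\sqrt{a_t}$, this
implies $ta_t^{1/\alpha^*(k,n)}\le K\log^2t$, which is false for large $t$.
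Finally, $\alpha^*(k,n)\to2/3$ as $k\to\infty$.
\end{proof}

\subsection{Gains of Order $1/t$}

For a strict saddle with invertible Hessian, let $\lambda_+$ be the smallest
positive eigenvalue. We set $\lambda_+=\infty$ if there is none.

\begin{theorem}\label{thm:harmonic}
Let $a_t\sim\tau/t$, and let $\bar w$ be a strict saddle with invertible Hessian.
If $2\tau m\lambda_+>1$, then $\PP(w_t\to\bar w)=0$.
\end{theorem}
\begin{proof}
Choose $D$ with $1/(2\lambda_+)<D<\tau m$. Near $\bar w$, Taylor expansion gives
$C(w)-C(\bar w)\le D\|\nabla C(w)\|^2$. Let $F_t=C(w_t)-C(\bar w)$ and
$Z_t=\sum_{s<t}\|p_s\|^2$. We work on the event $w_t\to\bar w$ and ignore null
sets. Theorem~\ref{thm:escape} gives $t\|p_t\|^2\to\infty$, so
$Z_t/\log t\to\infty$. By \eqref{eq:taylor}, for large $s$,
\[
(s+1)F_{s+1}-sF_s\le-(\tau m-D-o(1))\|p_s\|^2-(s+1)a_sp_s^TB_s\xi_s
+K\|\xi_s\|^2/s .
\]
The middle terms sum to a martingale with predictable quadratic variation at most
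$KZ_t$. By the strong law for martingales it is $o(Z_t)$. The last terms sum to
$O(\log t)$, because their centered series converges. Hence
$tF_t/\log t\to-\infty$. On the other hand, letting $s\to\infty$ in
\eqref{eq:path} gives $tF_t\ge-K\log t$, a contradiction.
\end{proof}

\begin{remark}\label{rem:local}
Suppose that the bounds in C.1--C.3 hold only on bounded sets, with constants
depending on the set. Then Theorems \ref{thm:avoid}--\ref{thm:harmonic} still hold
on the event that the run is bounded. To see this, multiply $C$ by a smooth cutoff
that equals one near a large closed ball, and continue with Gaussian noise and
$B_t=mI$ after the first exit from the ball. The proofs use analyticity only near
limit points, so the cutoff does no harm.
\end{remark}

\section{Sharpness}\label{sec:sharp}

We fix $m<M$ and gains satisfying C.5. Call a strict saddle $\bar w$ of an
objective satisfying C.1 a \emph{trap} if there are matrices $B_t$ satisfying C.4
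with the following two properties. They converge to a multiple of the identity,
and with independent standard Gaussian $\xi_t$ we have $\PP(w_t\to\bar w)>0$ from
every starting point.

\subsection{Stabilizing a Path}

The following lemma is a converse to Theorem~\ref{thm:escape}. A descent path that
stays above the noise level can be made attracting by a vanishing change of the
metric.

\begin{lemma}\label{lem:track}
Assume C.1 and C.2, and let $m<\mu<M$. Let $x_t\to\bar w$ be a deterministic
sequence with
\begin{equation}\label{eq:track}
\frac{x_t-x_{t+1}}{a_t}=\mu\nabla C(x_t)+o(\|\nabla C(x_t)\|),\qquad
\sqrt{a_t}\log t=o(\|\nabla C(x_t)\|).
\end{equation}
Then there is a rule $B_t=B(t,w_t)$ satisfying C.4, with $B_t\to\mu I$, such that
on the event $\|w_{t_0}-x_{t_0}\|\le\sqrt{a_{t_0}}$ we have
$\PP_{t_0}(w_t\to\bar w)\ge1-o(1)$ as $t_0\to\infty$. In particular, if $\bar w$
is a strict saddle, then it is a trap.
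\end{lemma}
\begin{proof}
Let $e_t=w_t-x_t$ and $\Lambda=1+3/\tau$. If $\|e_t\|\le\sqrt{a_t}\log t$, then by
\eqref{eq:track} and C.1 the vector
\[
y_t=\frac{x_t-x_{t+1}}{a_t}+\Lambda e_t-\mu p_t
\]
has norm $o(\|p_t\|)$, uniformly in $w_t$. There is a symmetric matrix of norm
$\|y_t\|/\|p_t\|$ that maps $p_t$ to $y_t$, namely a multiple of a reflection or of
the identity. If $t$ is large and $\|e_t\|\le\sqrt{a_t}\log t$, let $B_t$ be
$\mu I$ plus this matrix. In all other cases let $B_t=\mu I$. Then C.4 holds and
$B_t\to\mu I$.

Let $t_0$ be large. As long as $\|e_t\|\le\sqrt{a_t}\log t$, we have
$e_{t+1}=(1-\Lambda a_t)e_t-a_tB_t\xi_t$. Up to and including the first violation
of this bound, $e_t$ therefore equals
\[
\tilde e_t=\Pi_{t_0,t}\,e_{t_0}-\sum_{s=t_0}^{t-1}a_s\Pi_{s+1,t}B_s\xi_s,\qquad
\Pi_{s,t}=\prod_{j=s}^{t-1}(1-\Lambda a_j).
\]
For large $j$ we have $0\le1-\Lambda a_j\le e^{-a_j-2/j}$. Hence
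\[
\Pi_{s,t}^2\le\Pi_{s,t}\le(s/t)^2e^{S_s-S_t}\le K(a_t/a_s)\,e^{S_s-S_t}.
\]
It follows that $\|\Pi_{t_0,t}e_{t_0}\|\le K\sqrt{a_t}$ and
$\sum_sa_s^2\Pi_{s+1,t}^2\le Ka_t$. Applying \eqref{eq:mgf} to each coordinate, we
find
\[
\PP_{t_0}\big(\|\tilde e_t\|>\sqrt{a_t}\log t\big)\le2ne^{-c\log^2t}.
\]
The sum over $t\ge t_0$ tends to zero as $t_0\to\infty$, which proves the first
claim. With Gaussian noise, $w_{t_0}$ lies in any given ball with positive
probability, which proves the second.
\end{proof}

\begin{corollary}\label{cor:flow}
Let $m<\mu<M$ and $\chi>0$. Suppose that a solution of $\dot x=-\mu\nabla C(x)$
converges to a strict saddle $\bar w$, and that
$\|\nabla C(x(S))\|\ge cS^{-1/\chi}$ for large $S$. If $\alpha>2/(2+\chi)$, then
$\bar w$ is a trap.
\end{corollary}
\begin{proof}
Take $x_t=x(S_t)$. Between the times $S_t$ and $S_{t+1}$ the gradient changes by at
most $(e^{\mu La_t}-1)\|\nabla C(x_t)\|$, which gives the first part of
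\eqref{eq:track}. The second part follows from $S_t=t^{1-\alpha+o(1)}$ and
$(1-\alpha)/\chi<\alpha/2$.
\end{proof}

\subsection{Convergence to Saddle Points}

Part (c) of the next theorem uses a self-similar construction modeled on the
example of \citet{Whi35}, a function that is not constant on a connected set of
critical points.

\begin{theorem}\label{thm:traps}
\leavevmode
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] The origin is a trap for the objective \eqref{eq:flat} if
$\alpha>(2q-1)/(3q-2)$. Hence for every $\alpha>2/3$ some trigonometric polynomial
in two variables has a trap.
\item[(b)] If $a_t\sim\tau/t$, then every strict saddle with invertible Hessian and
$2\tau m\lambda_+<1$ is a trap.
\item[(c)] If $k\ge3$, $n\ge2$ and $\alpha>\alpha^*(k,n)$, then some $C^k$
objective on $\RR^n$ has a trap.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) On the line $u=0$ the flow is $\dot v=-2q\mu\sin^{2q-1}v\cos v$. From a small
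positive start, $v^{2-2q}$ is asymptotic to a positive multiple of $S$. So
Corollary~\ref{cor:flow} applies with $\chi=(2q-2)/(2q-1)$.

(b) Choose $\mu\in(m,M)$ with $2\tau\mu\lambda_+<1$, and a unit eigenvector $e_+$
for $\lambda_+$. Let $x_t=\bar w+\exp(-\mu\lambda_+S_t)e_+$. Then
$\nabla C(x_t)=\lambda_+(x_t-\bar w)+o(\|x_t-\bar w\|)$, and this vector has norm
$t^{-\tau\mu\lambda_++o(1)}$. Both parts of \eqref{eq:track} follow.

(c) Since $\alpha^*(k,2)=2/3$, part (a) covers $n=2$. Let $d=n-1\ge2$. We may
assume $k\ge d$. Indeed, if $k<d$ we can use the example for $k=d$, because
$\alpha^*(d,n)=1/2<\alpha$.

\emph{The basic pattern.} Let $P=[-1,1]^d$, let $\mathbf e$ be the first
coordinate vector, and call the segment from $-\mathbf e$ to $\mathbf e$ the axis
of $P$. For small $r$, place $N$ disjoint translates of $rP$ on a grid inside
$\frac12P$, with $cr^{-d}\le N\le r^{-d}$. We call them the children of $P$. Choose
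a smooth embedded arc $\Gamma$ from $-\mathbf e$ to $\mathbf e$ as follows. It
agrees with the axis near its ends, and otherwise lies in the interior of $P$. It
meets each child exactly in the axis of that child, which it traverses in the
direction $\mathbf e$, and it is straight for a short distance before and after.
Running through the grid row by row, and returning between the rows, gives such an
arc of length at most $Kr^{1-d}$. Here $c$ and $K$ depend only on $d$. Since
$k\ge d$, there is a $c'\le1/2$, independent of $r$, such that
$\gamma=c'r^{k-1}$ satisfies $\gamma\cdot\mathrm{length}(\Gamma)\le1$.

We can therefore choose a smooth function on $\Gamma$ that falls from $1$ to $-1$
with slope at least $\gamma$, the slope being $1$ near the ends and $\gamma$ in and
near the children. Extend it to a smooth function $g$ on $\RR^d$ such that
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $g(v)=-\mathbf e^Tv$ outside a compact subset of the interior of $P$;
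\item $g$ is affine with gradient $-\gamma\mathbf e$ near each child;
\item $g$ is constant on the normal discs of a thin tube around $\Gamma$.
\end{itemize}
On small enough neighborhoods these prescriptions agree where they overlap, so a
partition of unity produces $g$. The arc $\Gamma$ is a gradient line of $g$, and
$\|\nabla g\|\ge\gamma$ on it. The function $\varphi(v)=g(v)+\mathbf e^Tv$ is
supported in the interior of $P$.

\emph{Refinement.} Start from the function $-\mathbf e^Tv$ and the cube $P$, which
has generation $0$. Suppose that the current function has constant gradient
$-\gamma^j\mathbf e$ on a cube $y+r^jP$ of generation $j$. To refine this cube
means to add $(\gamma r)^j\varphi((v-y)/r^j)$. This replaces the gradient line
along its axis by a copy of $\Gamma$, and creates $N$ children of generation $j+1$
with gradient $-\gamma^{j+1}\mathbf e$. The terms added in generation $j$ have
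disjoint supports and $C^k$ norm at most
$(\gamma r^{1-k})^j\|\varphi\|_{C^k}\le2^{-j}\|\varphi\|_{C^k}$. So any sequence of
refinements converges in $C^k$.

Let $P_0=P$, and let $P_{i+1}$ be the last child of $P_i$ along the arc. Fix an
integer $\ell\ge2$. Refine every $P_i$. In addition, for each $i\ge1$, refine all
cubes of generation less than $\ell i$ among the first child of $P_i$ and its
descendants. Call the resulting $C^k$ function $h$.

Consider the solution of $\dot v=-\mu\nabla h(v)$ that starts at $-\mathbf e$. It
enters $P_1,P_2,\dots$ in turn. Between its entries into $P_i$ and $P_{i+1}$, for
$i\ge1$, it stays in $P_i$ and the gradient has norm at least $\gamma^{\ell i}$.
During this period it crosses $N^{\ell i-i-1}$ unrefined cubes of generation
$\ell i$, each in time $2(r/\gamma)^{\ell i}/\mu$. The period thus lasts at least
$c\gamma^{-\chi\ell i}$, with $c$ independent of $i$, where
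\[
\chi=1+\frac{\log(N^{1-1/\ell}r)}{\log(1/\gamma)}
\;\longrightarrow\;1+\frac{d-1}{k-1}\qquad(r\to0,\ \ell\to\infty).
\]
At any time $S$ in the following period we have $S\ge c\gamma^{-\chi\ell i}$ and
$\|\nabla h\|\ge\gamma^{\ell(i+1)}$. Hence $\|\nabla h(v(S))\|\ge cS^{-1/\chi}$ for
large $S$. The solution converges to the common point $\bar v$ of the cubes $P_i$,
which is therefore stationary.

Let $C(u,v)=\cos u+\zeta(v)h(v)$, where $\zeta$ is a smooth cutoff equal to one
near $P$. Then C.1 holds and $(0,\bar v)$ is a strict saddle. The limiting value of
$2/(2+\chi)$ is $\alpha^*(k,n)$, so Corollary~\ref{cor:flow} applies for small $r$
and large $\ell$.
\end{proof}

\begin{remark}
At the origin, the objective \eqref{eq:flat} satisfies \eqref{eq:loj} with
$\theta=1-1/(2q)$. For $\beta=0$, condition \eqref{eq:gaincond} then reads
$\alpha\le(2q-1)/(3q-2)$. So Theorem~\ref{thm:avoid} is sharp for each of these
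objectives, including the endpoint.
\end{remark}

\subsection{Failure to Converge}

\begin{theorem}\label{thm:wander}
Assume C.2 and C.3, and let $\sum a_t^{3/2}=\infty$. For the objective
\eqref{eq:valley} there are matrices satisfying C.4 for which, almost surely,
$(w_t)$ is bounded and does not converge.
\end{theorem}
\begin{proof}
We first show that $\sum a_t|\sin u_t|=\infty$ almost surely, for any matrices
satisfying C.4. Let $\psi_t(u)=(\sin^2u+a_t)^{1/2}$, and let $t$ be large. Then
$|\psi_t'|\le1$, $|\psi_t'''|\le K/a_t$, and
\[
\psi_t''(u)=\frac{a_t\cos^2u}{\psi_t(u)^3}-\frac{\sin^2u}{\psi_t(u)} .
\]
This is at least $-1$ everywhere, and at least $c/\sqrt{a_t}$ where
$|\sin u|\le\sqrt{a_t}$. By C.2--C.4, $\EE_t(u_{t+1}-u_t)^2$ lies between $ca_t^2$
and $Ka_t^2$, and $\EE_t|u_{t+1}-u_t|^3\le Ka_t^3$. Taylor expansion gives
\[
\EE_t\psi_t(u_{t+1})-\psi_t(u_t)\ge ca_t^{3/2}-Ka_t|\sin u_t|-Ka_t^2 ,
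\]
where for $|\sin u_t|>\sqrt{a_t}$ we used $a_t^{3/2}\le a_t|\sin u_t|$. Now sum
over $t$. The functions $\psi_t$ are uniformly bounded, and
$0\le\psi_t-\psi_{t+1}\le\sqrt{a_t}-\sqrt{a_{t+1}}$. The martingale differences
$\psi_t(u_{t+1})-\EE_t\psi_t(u_{t+1})$ have variances $O(a_t^2)$. So the partial
sums of the left side are almost surely bounded, and the claim follows.

Next let
\[
B_t=\frac{M+m}2I+\frac{M-m}2\,\varsigma_t\operatorname{sgn}(\sin u_t)
\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
where $\varsigma_t=1$ until $v_t\le-1$, then $\varsigma_t=-1$ until $v_t\ge1$, and
so on. The increment of $v_t$ is $-\frac{M-m}2\varsigma_ta_t|\sin u_t|$ plus a term
of a convergent series. Hence every phase ends, and $v_t$ is bounded and crosses
$[-1,1]$ infinitely often. Finally $u_t$ converges, since $\sin u_t\to0$ and
$u_{t+1}-u_t\to0$ by Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Gains That Work for Every Metric}

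Call gains satisfying C.5 \emph{safe} if the following holds in every dimension,
for every analytic objective, noise and matrices satisfying C.1--C.4. Almost
surely, either $\|w_t\|\to\infty$ or $w_t$ converges to a second-order stationary
point. The first alternative cannot occur if $C$ has bounded sublevel sets, because
$C(w_t)$ converges.

\begin{theorem}\label{thm:main}
Gains satisfying C.5 are safe if and only if $\alpha=2/3$ and $\beta>2/3$.
\end{theorem}
\begin{proof}
Let $\alpha=2/3$ and $\beta>2/3$. A run that does not tend to infinity has a limit
point. It converges to that point by Theorems \ref{thm:loj} and \ref{thm:conv}, and
the point is second-order stationary by Theorem~\ref{thm:avoid}. If $\alpha>2/3$,
the gains are not safe by Theorem~\ref{thm:traps}(a). In all remaining cases
$\sum a_t^{3/2}=\infty$, and they are not safe by Theorem~\ref{thm:wander}.
\end{proof}

\section{Quasi-Newton and Adaptive Methods}\label{sec:qn}

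To apply the positive results to an algorithm, the only property of its matrices
that needs checking is C.4.

\subsection{Online LBFGS}

On a non-convex objective, the curvature pairs of online LBFGS \citep{SchYuGue07}
have to be damped to keep $B_t$ positive definite. \citet{Wan17} give a damped
version in which $B_t$ is built from earlier mini-batches. For twice continuously
differentiable sample losses with uniformly bounded Hessians, they show that the
eigenvalues of $B_t$ lie in a fixed compact subinterval of $(0,\infty)$. This is
C.4, and they use it to prove first-order guarantees.

Suppose in addition that $C$ is analytic with bounded sublevel sets and that
C.1--C.3 hold. With $a_t\sim\tau t^{-2/3}/\log t$, Theorem~\ref{thm:main} shows that
this method converges almost surely to a single second-order stationary point. If
every stationary point is a local minimum or a strict saddle, it converges to a
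local minimum. The memory and the batch size stay fixed, and the matrices need not
settle down. If the sampling noise does not satisfy C.3, one can add a small
independent Gaussian vector to $Y_t$.

\subsection{Diagonal Scaling}

Consider RMSProp with a fixed decay factor and statistics that lag by one step.
Here $B_t$ is diagonal with entries $(\delta+\sqrt{\nu_{t,i}})^{-1}$, where
$\delta>0$ and $\nu_{t,i}$ is an exponential moving average of the squared $i$th
coordinates of $Y_1,\dots,Y_{t-1}$. If $\|Y_t\|\le G$, then C.4 holds with
$m=1/(\delta+G)$ and $M=1/\delta$. The results of Section~\ref{sec:theory}
therefore apply whenever the objective, noise and gains meet their conditions. The
lag is needed, since C.4 does not allow $B_t$ to depend on $Y_t$.

\section{Conclusion}\label{sec:conclusion}

Eigenvalue bounds on the scaling matrices are enough for a second-order convergence
theory, but only for suitable gains. A varying metric can hold the iterates near a
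saddle while the gradient is above the noise level, and it can turn noise into drift
along a set of minima. On analytic objectives the first effect is excluded by
$\alpha\le2/3$ and the second by $\sum a_t^{3/2}<\infty$. The gains
$t^{-2/3}/\log t$ meet both conditions. The gains $\tau/t$, which give the best
rate at a well-behaved minimum, do not.

Our counterexamples use matrices designed with knowledge of the objective. They show
what can be deduced from eigenvalue bounds, and we do not claim that any particular
quasi-Newton update generates them. We have also left open the boundary cases
$\alpha=\alpha^*(k,n)$ and $2\tau m\lambda_+=1$.

\end{document}
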